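# Exponentially Convergent Event-Triggered Proportional-Integral Algorithms for Distributed Convex Optimization Without Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the minimization of a sum of private convex costs over an undirected connected network with event-triggered communication. Du et al. proved that an event-triggered proportional-integral (PI) algorithm converges exponentially if the global cost is restricted strongly convex and all local gradients are locally Lipschitz. We show that their algorithm can do without the Lipschitz assumption at one agent, but not at two. We then propose two PI algorithms with a common increasing coupling gain that need it at no agent. Both exclude Zeno behavior and converge for all finite convex costs, differentiable or not, whose sum has a minimizer. If the global cost has quadratic growth, the convergence is exponential, and the first algorithm attains a rate that involves only a design parameter, the growth constant, and the number of agents. The second tunes its gain by relaying one bit through the network per unit time. Under quadratic growth, it reaches accuracy $\epsilon$ with $O(\epsilon^{-(1-\nu)/(1+\nu)})$ messages if all but one of the local gradients are locally Hölder with a known exponent $\nu\in[0,1)$, which is no restriction for $\nu=0$. Among dimension-independent bounds, this order is optimal for deterministic coordinate-free algorithms.**

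## I. Introduction

In distributed optimization, networked agents seek a minimizer of the sum of their private costs by exchanging information with their neighbors. A standard continuous-time approach is PI control, in which an integral state compensates for the mismatch between local gradients [1]–[3]. Event-triggered implementations save communication by letting an agent transmit only when its last message has become too inaccurate. Existing exponential convergence results fall into two groups, according to the regularity of the costs.

The first group assumes Lipschitz gradients. Du, Yi, Zhang, George, and Yang [4, Theorem 1] showed that an event-triggered PI algorithm is Zeno-free and converges for convex differentiable costs. They obtained exponential convergence when the local gradients are locally Lipschitz and the global cost is restricted strongly convex. With continuous communication, the curvature condition has been relaxed to metric subregularity [5] and to the restricted secant inequality [6]. With event-triggered communication, smooth nonconvex costs satisfying the Polyak–Łojasiewicz condition are treated in [7], positive inter-event times are obtained in [8], and gradient tracking is used in [9].

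The second group allows nonsmooth costs. The exact penalty flow of [10] converges exponentially, but it needs continuous communication, strong convexity of every local cost, and a penalty parameter above a global threshold. For nonsmooth costs that are all strongly convex with a known modulus, the synchronous discrete-time method of [11] uses $O(1/\epsilon)$ rounds to reach a cost gap $\epsilon^2$, which matches the lower bound of [12]. We know of no event-triggered PI algorithm that converges exponentially without Lipschitz gradients.

*Statement of Contributions:* We remove the Lipschitz assumption from [4, Theorem 1]. We also drop differentiability and replace restricted strong convexity by quadratic growth, so that the minimizer need not be unique. Throughout, the costs are convex and the graph is undirected and connected.

- The algorithm of [4], unchanged, converges exponentially under quadratic growth if all agents but one have locally Lipschitz gradients. With two exceptions this fails, whatever the triggering parameters (Proposition 1).
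- With a common gain that increases on a fixed schedule, quadratic growth alone gives exponential convergence from every initial state. For a given growth constant and number of agents, the rate is independent of the graph and of the smoothness of the costs (Theorem 1).
- With a gain tuned by relayed bits, the convergence is still exponential. The number of messages then has the optimal order in the accuracy for a given Hölder exponent, without knowledge of the growth or Hölder constants. Optimality refers to dimension-independent bounds for deterministic coordinate-free algorithms (Theorems 2 and 3).

Compared with [4]–[9], no Lipschitz gradient is required, although we keep convexity, unlike [6], [7]. Compared with [10], [11], the state broadcasts are event-triggered and no local cost has to be strongly convex. Local constraints, which these two papers allow, are not considered.

Section II recalls facts about graphs, and Section III states the problem and the limits of fixed gains. Section IV presents the algorithms, Section V gives a worst-case example, and Section VI concludes. The proofs are in the Appendix.

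*Notations:* $\|\cdot\|$ is the Euclidean norm and $\partial$ is the convex subdifferential. Boldface denotes stacked vectors, as in $\boldsymbol x=[x_1,\dots,x_N]$, and $\mathbf 1u=[u,\dots,u]$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$. We set $0^0=1$. Differential relations hold almost everywhere.

## II. Preliminaries

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate without delay over an undirected connected graph with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. The Laplacian $L$ has entries $L_{ii}=\sum_ja_{ij}$ and $L_{ij}=-a_{ij}$ for $i\ne j$. Let $\rho_2(L)$ and $\rho(L)$ be its smallest positive and largest eigenvalues, and let $K=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$. Then $KL=LK=L$ and $\rho_2(L)K\le L\le\rho(L)K$. We write $\|\boldsymbol x\|_L^2=\boldsymbol x^\top L\boldsymbol x$.

For the proposed algorithms we normalize the weights so that $L_{ii}\le\frac12$. Neighbors can arrange this by replacing $a_{ij}$ with $a_{ij}/(2\max\{L_{ii},L_{jj}\})$. Then $0\le L\le I$ and $\|L\boldsymbol x\|\le\|\boldsymbol x\|_L$.

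## III. Problem Formulation and Motivation

Agent $i$ knows only its own cost $f_i:\mathbb R^n\to\mathbb R$, and the network has to solve

$$\min_{x\in\mathbb R^n}f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$

**Assumption 1.** *Every $f_i$ is convex, and the set $X^*$ of minimizers of $f$ is nonempty.*

**Assumption 2.** *For every bounded set $S$ there is $m>0$ such that $f(x)-\min f\ge m\operatorname{dist}(x,X^*)^2$ for all $x\in S$.*

**Assumption 3** (with exponent $\nu\in[0,1]$)**.** *There is an agent $i_0$ with the following property. For every bounded set $S$ there is $M>0$ such that $\|g-g'\|\le M\|x-x'\|^\nu$ for all $i\ne i_0$, $x,x'\in S$, $g\in\partial f_i(x)$, and $g'\in\partial f_i(x')$.*

Assumption 3 always holds with $\nu=0$, because finite convex functions have locally bounded subgradients. The Lipschitz assumption of [4] implies it for every $\nu$. The restricted strong convexity assumed in [4] reads $\nabla f(x)^\top(x-x^*)\ge m_f\|x-x^*\|^2$. Integration along the segment from $x^*$ to $x$ shows that it implies Assumption 2 with $m=m_f/2$ on all of $\mathbb R^n$.

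Let $0=t_1^i<t_2^i<\cdots$ be the broadcast times of agent $i$, and let a hat denote the value last broadcast. Written with subgradients, the algorithm of [4] is

$$\dot q_i=\sum_jL_{ij}\hat x_j,\qquad \dot x_i\in-\sum_jL_{ij}(\hat x_j+\hat q_j)-\partial f_i(x_i).\tag{2}$$

Agent $i$ broadcasts $(x_i,q_i)$ when $\|\hat x_i-x_i\|$ reaches $a_ie^{-b_it}$ or $\|\hat q_i-q_i\|$ reaches $c_ie^{-d_it}$.

**Proposition 1.** *Let $a_i,b_i,c_i,d_i>0$ be arbitrary.*

*(i) If Assumptions 1–3 hold with $\nu=1$, then (2) is Zeno-free and all $x_i(t)$ converge exponentially to a common point of $X^*$.*

*(ii) For $N=2$, $n=1$, and $a_{12}=\frac12$, there are strongly convex, continuously differentiable costs and an initial state for which $\boldsymbol x(t)$ does not converge exponentially to the minimizer.*

**Proof:** See Appendix D. ∎

To remove the Lipschitz assumption altogether, one must therefore change the algorithm. Speed alone is not a meaningful goal, since time can be rescaled. We keep the gain of $\partial f_i$ equal to one, and we also count messages.

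If all $x_i(t)$ tend to $x^\infty$, let $\mathcal M(\epsilon)$ be the total number of broadcasts up to the earliest time after which $\max_i\|x_i(t)-x^\infty\|\le\epsilon$ always holds. For $0<\epsilon\le\frac12$, define

$$\alpha=\frac{1-\nu}{1+\nu},\qquad \psi(\epsilon)=\begin{cases}\epsilon^{-\alpha},&\nu<1,\\ \ln(1/\epsilon),&\nu=1.\end{cases}\tag{3}$$

## IV. Distributed Event-Triggered Algorithms

The agents share the exponent $\nu$ and a Lipschitz clock $s(t)$ with $s(0)=0$ and $0\le\dot s\le1$. The coupling gain is $\kappa(t)=e^{\alpha s(t)}$. Starting from arbitrary values, agent $i$ runs

$$\begin{aligned}
\dot q_i&=\kappa^2\sum_jL_{ij}\hat z_j,\\
\dot x_i&\in-\sum_jL_{ij}(\kappa\hat z_j+\hat q_j)-\partial f_i(x_i)-(x_i-y_i),\\
\dot y_i&=x_i-y_i,\\
\dot\xi_i&=\kappa^2(x_i-\hat z_i),\qquad z_i=x_i+\xi_i/\kappa .
\end{aligned}\tag{4}$$

Let $e_i=[e_i^z,e_i^q]$, where $e_i^z=\hat z_i-z_i$ and $e_i^q=(\hat q_i-q_i)/\kappa$. The pair $(z_i,q_i)$ is broadcast at $t_1^i=0$ and at

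$$t_{k+1}^i=\inf\Big\{t>t_k^i:\ \int_{t_k^i}^t\kappa\ge\frac1{60}\ \text{ and }\ 30\kappa(t)\|e_i(t)\|^2>\|x_i(t)-y_i(t)\|^2\Big\}.\tag{5}$$

Fix $x^*\in X^*$, and let $\mathcal B(r)$ be the closed ball of radius $r$ around it. Lemma 3 below confines all $x_i(t)$ to $\mathcal B(R)$, where $R$ measures the initial error. From now on, $m$ and $M$ are the constants of Assumptions 2 and 3 on $\mathcal B(3R)$. The letter $C$ denotes constants that depend only on $N$, $\rho_2(L)$, $\nu$, $R$, $m$, $M$, and the parameter $b$ below. In particular, they do not depend on $n$.

Our first algorithm uses a linear clock.

**Theorem 1.** *Let the graph be connected with $L_{ii}\le\frac12$, and let Assumption 1 hold. Take $\nu\in[0,1]$, $b\in(0,1]$, and $s(t)=bt$. Under (4) and (5),*

*(i) there is no Zeno behavior, and $t_{k+1}^i-t_k^i\ge1/(61\kappa(t_k^i))$;*

*(ii) all $x_i(t)$ converge to a common point $x^\infty\in X^*$;*

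*(iii) if Assumptions 2 and 3 hold as well, then $\|x_i(t)-x^\infty\|\le Ce^{-\beta t}$, where $\beta=1/C$ for $\nu=1$, and for $\nu<1$*

$$\beta=\min\{b,b^*\},\qquad b^*=\frac1{250+40N/m};$$

*(iv) if, in the setting of (iii), $\nu=1$ or $b\le b^*$, then every $\dot x_i$ is bounded and $\mathcal M(\epsilon)\le C\psi(\epsilon)$.*

**Proof:** See Appendix B. ∎

Taking $\nu=0$ and $b=1$ gives the conclusions of [4, Theorem 1] without its third assumption.

**Corollary 1.** *Let the graph be as in Theorem 1, let the local costs be convex and differentiable, and let $f$ be restricted strongly convex with parameter $m_f$. With $\kappa(t)=e^t$, the algorithm (4), (5) is Zeno-free, and every $x_i(t)$ converges to the minimizer exponentially with rate at least $1/(250+80N/m_f)$.*

**Remark 1.** *The rate $\epsilon_2/(2\epsilon_3)$ guaranteed in [4] is at most $\rho_2(L)^3m_f^2/(64M^4)$, where $M$ is the Lipschitz constant used there. It deteriorates with the connectivity and with $M$. In Corollary 1, the graph and the smoothness affect only the prefactor. For $m\le N$, the number $b^*$ is within a constant factor of the rate $2m/N$ of the centralized flow $\dot x=-\nabla f(x)/N$ on $f(x)=m\|x\|^2$.*

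**Remark 2.** *The components of (4) and (5) have precedents. Increasing dual gains accelerate the primal-dual method of [13] and the flow of [14]. The filter $y_i$ is the regularization of [15]. The state $\xi_i$ applies error feedback [16], so that sampling errors do not accumulate in the integrator. The waiting time in (5) and its timer-based analysis follow [17], [18]. The new step is Lemma 4. The pointwise estimate [4, Lemma 1] relies on Lipschitz gradients, and we replace it by an estimate over a time window. Integral action makes the averaged disagreement smaller than the scaled dual error by a factor $\kappa$, which is enough to exploit the growth of $f$.*

For $\nu<1$, the message bound in Theorem 1 requires a lower bound on $m/N$. Our second algorithm avoids this by running the clock only when the agents have almost settled. Set $s=0$ on $[0,1]$. At each integer time $r+1\ge1$, agent $i$ broadcasts a one-bit veto if

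$$\int_r^{r+1}\|x_i-y_i\|^2\,dt>e^{-2s(r)}.\tag{6}$$

An agent that receives a veto forwards it at once, unless it has already sent one at that instant. On $[r+1,r+2)$, the agents use $\dot s=0$ if there was a veto and $\dot s=1$ otherwise.

**Theorem 2.** *Let the graph be connected with $L_{ii}\le\frac12$, let Assumption 1 hold, and take $\nu\in[0,1)$. Under (4)–(6), statements (i) and (ii) of Theorem 1 hold for the state broadcasts and the estimates. If Assumptions 2 and 3 hold as well, then $\|x_i(t)-x^\infty\|\le Ce^{-t/C}$, every $\dot x_i$ is bounded, and $\mathcal M(\epsilon)\le C\epsilon^{-\alpha}$, vetoes included.*

**Proof:** See Appendix C. ∎

**Remark 3.** *The second algorithm uses none of $m$, $M$, $N$, and $\rho_2(L)$. Its only parameter is $\nu$, and $\nu=0$ is always admissible. The price is the network-wide relay of a bit and the loss of the explicit rate $b^*$. For $\nu<1$, both algorithms need a common clock and allow the gain to grow without bound. The bounds on $\mathcal M$ concern communication and not local computation.*

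## V. A Worst-Case Example

We now show that the order of the message bounds cannot be improved. Call an algorithm *coordinate-free* if it has the following properties.

- Each message consists of finitely many vectors of $\mathbb R^n$ and scalars. Finitely many messages, in a causal order, are sent in any bounded time interval.
- The estimate and the messages of an agent are determined causally by its own cost and by the messages it receives, including their times and senders.
- Let $O$ be orthogonal. Replacing $f_i$ by $f_i\circ O^\top$ and multiplying the received vectors by $O$ multiplies the estimate and the sent vectors by $O$. Times and scalars are unchanged.

Local computation is unrestricted. When started from zero, both proposed algorithms and (2) are coordinate-free.

For $w\in\mathbb R^n$ and a constant $w_0\in(0,1]$, put

$$\Lambda_1(w)^2=\sum_{l\text{ odd}}(w_l-w_{l-1})^2,\qquad\Lambda_2(w)^2=\sum_{l\text{ even}}(w_l-w_{l-1})^2,$$

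where $1\le l\le n$ and $\Lambda_1,\Lambda_2\ge0$. Let $\Lambda_i=0$ for $i>2$, and consider the costs

$$f_i(w)=\|w\|^2/N+\Lambda_i(w)^{1+\nu}.\tag{7}$$

**Theorem 3.** *Fix a connected graph and $\nu\in[0,1]$. There is $c>0$ such that, for every sufficiently small $\epsilon$, one can choose $n$ and $w_0$ with the following properties. The costs (7) satisfy Assumptions 1–3 with $m=1$, and for the zero initial state $R$ and $M$ are bounded independently of $\epsilon$. Every deterministic coordinate-free algorithm sends at least $c\psi(\epsilon)$ messages before any estimate is within $\epsilon$ of the minimizer.*

**Proof:** See Appendix E. ∎

**Remark 4.** *Splitting a chain of differences between two agents is due to Arjevani and Shamir [12]. They proved the corresponding bounds for $\nu=0$ and $\nu=1$, for the cost gap and under a span assumption. Theorem 3 adapts their argument to our model and to intermediate exponents. It explains why the inter-event times must be allowed to shrink when $\nu<1$: a positive minimum inter-event time and exponential convergence, both with dimension-independent constants, would give $O(\ln(1/\epsilon))$ messages. No optimality is claimed in the graph parameters or in a fixed dimension.*

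## VI. Conclusions

For convex costs on undirected connected graphs, we showed that quadratic growth of the global cost suffices for exponential convergence of event-triggered PI algorithms, provided that the coupling gain may increase. The fixed-gain algorithm of [4] tolerates one agent without a Lipschitz gradient, but not two. With a tuned gain, smoothness governs the number of messages, whose dimension-independent order is optimal for deterministic coordinate-free algorithms. It remains open whether the gain can be tuned without a relayed bit and without knowing $\nu$.

## References

[1] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conf.*, 2010, pp. 557–561.

[2] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, 2014.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

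[4] W. Du, X. Yi, S. Zhang, J. George, and T. Yang, "Event-triggered proportional-integral algorithms for distributed optimization."

[5] S. Liang, L. Y. Wang, and G. Yin, "Exponential convergence of distributed primal-dual convex optimization algorithm without strong convexity," *Automatica*, vol. 105, 2019.

[6] X. Yi, S. Zhang, T. Yang, K. H. Johansson, and T. Chai, "Exponential convergence for distributed smooth optimization under the restricted secant inequality condition," arXiv:1909.03282.

[7] L. Xu, X. Yi, Y. Shi, K. H. Johansson, T. Chai, and T. Yang, "Distributed nonconvex optimization with event-triggered communication," *IEEE Trans. Autom. Control*, vol. 69, no. 4, 2024.

[8] L. Li, Y. Yu, X. Li, and L. Xie, "Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems," arXiv:2101.04353.

[9] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," *Automatica*, vol. 147, 2023.

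[10] W. Li, X. Zeng, S. Liang, and Y. Hong, "Exponentially convergent algorithm design for constrained distributed optimization via non-smooth approach," arXiv:2001.00509.

[11] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[13] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, vol. 40, 2011.

[14] H. Luo, "A primal-dual flow for affine constrained convex optimization," *ESAIM Control Optim. Calc. Var.*, vol. 28, 2022.

[15] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," in *Proc. American Control Conf.*, 2021.

[16] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Proc. Interspeech*, 2014.

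[17] D. Nešić, A. R. Teel, and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Autom. Control*, vol. 54, no. 3, 2009.

[18] V. S. Dolk, D. P. Borgers, and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Autom. Control*, vol. 62, no. 1, 2017.

[19] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

## Appendix

### A. Useful Lemmas

The first lemma is standard [19, Theorem 3.6 and Lemma 3.3].

**Lemma 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and let $v(t)$ be continuous. For each initial value, $\dot w\in-\partial\varphi(w)+v$ has a unique locally Lipschitz solution on $[0,\infty)$. Along any locally Lipschitz curve $w$ and for almost every $t$, we have $\frac d{dt}\varphi(w)=g^\top\dot w$ for all $g\in\partial\varphi(w(t))$.*

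By the sum rule, there are $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Let $\bar{\boldsymbol q}\in\operatorname{range}L$ solve $L\bar{\boldsymbol q}=-\boldsymbol g^*$, and define

$$D_i(w)=f_i(w)-f_i(x^*)-g_i^{*\top}(w-x^*)\ge0,\qquad\Delta(\boldsymbol w)=\sum_iD_i(w_i).$$

Then $\Delta$ is convex and $\Delta(\mathbf 1w)=f(w)-\min f$.

**Lemma 2.** *Let Assumptions 1–3 hold and let $\boldsymbol w\in\mathcal B(R)^N$. For $i\ne i_0$ and $h\in\partial D_i(w_i)$,*

$$\|h\|^2\le4M^{1+\alpha}D_i(w_i)^{1-\alpha}.\tag{8}$$

*Moreover,*

$$m\operatorname{dist}(w_{i_0},X^*)^2\le2\Delta(\boldsymbol w)+2M\sum_i\|w_i-w_{i_0}\|^{1+\nu}.\tag{9}$$

**Proof:** Let $w'\in\mathcal B(3R)$. Convexity at $w'$ and Assumption 3 give

$$0\le D_i(w')\le D_i(w_i)+h^\top(w'-w_i)+M\|w'-w_i\|^{1+\nu}.\tag{10}$$

For $h\neq0$ and $0<\tau\le R$, the choice $w'=w_i-\tau h/\|h\|$ yields $\|h\|\le D_i(w_i)/\tau+M\tau^\nu$. Inequality (10) at the base point $x^*$, with subgradient zero, shows that $D_i(w_i)\le MR^{1+\nu}$. We may thus take $\tau=(D_i(w_i)/M)^{1/(1+\nu)}$, or let $\tau\downarrow0$ if $D_i(w_i)=0$. Since $2/(1+\nu)=1+\alpha$, this proves (8).

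Adding (10) for $w'=w_{i_0}$ and $w'=2w_i-w_{i_0}$ gives $D_i(w_{i_0})\le2D_i(w_i)+2M\|w_i-w_{i_0}\|^{1+\nu}$. This is trivially true for $i=i_0$ too. Summing over $i$ and using Assumption 2 proves (9). ∎

The next two lemmas concern (4) and (5) with any clock allowed in Section IV. Solutions exist for all time by part (i) of Appendix B. Let $\gamma=\dot\kappa/\kappa$, so that $0\le\gamma\le1\le\kappa$. Define

$$\boldsymbol\phi=\boldsymbol\xi/\kappa,\qquad\boldsymbol p=(K\boldsymbol q+L\boldsymbol\xi-\bar{\boldsymbol q})/\kappa,\qquad\boldsymbol\eta=\boldsymbol e^z+\boldsymbol e^q+(I-L)\boldsymbol\phi,\qquad\boldsymbol v=\dot{\boldsymbol x}/\kappa .$$

We have $\hat{\boldsymbol z}=\boldsymbol x+\boldsymbol\phi+\boldsymbol e^z$ and $L\boldsymbol q=\kappa L\boldsymbol p-\kappa L^2\boldsymbol\phi-\boldsymbol g^*$. Hence, for some $\boldsymbol h(t)\in\partial\Delta(\boldsymbol x(t))$,

$$\begin{aligned}
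\dot{\boldsymbol x}&=-\boldsymbol h-\kappa L(\boldsymbol x+\boldsymbol p+\boldsymbol\eta)-(\boldsymbol x-\boldsymbol y),\\
\dot{\boldsymbol p}&=\kappa L\boldsymbol x-\gamma\boldsymbol p,\\
\dot{\boldsymbol\phi}&=-\kappa(\boldsymbol\phi+\boldsymbol e^z)-\gamma\boldsymbol\phi .
\end{aligned}\tag{11}$$

On $[t_k^i,t_{k+1}^i)$ let $\theta_i(t)=\max\{0,\frac14-15\int_{t_k^i}^t\kappa\}$. For $u\in X^*$, and with $\Delta=\Delta(\boldsymbol x)$, set

$$\begin{aligned}
H&=\tfrac1\kappa\big(\Delta+\tfrac12\|\boldsymbol x-\boldsymbol y\|^2\big)+\boldsymbol p^\top L\boldsymbol x+\tfrac12\|\boldsymbol x\|_L^2,\\
Q&=\tfrac12\|\boldsymbol p\|^2+\tfrac12H+5\|\boldsymbol\phi\|^2+\textstyle\sum_i\theta_i\|e_i\|^2,\\
W_u&=\tfrac12\|\boldsymbol x-\mathbf 1u\|^2+\tfrac12\|\boldsymbol y-\mathbf 1u\|^2+Q,\qquad W=\min_{u\in X^*}W_u,\\
\mathcal D&=\Delta+\tfrac12\|\boldsymbol x-\boldsymbol y\|^2+\tfrac\kappa8\big(\|\boldsymbol x\|_L^2+\|\boldsymbol v\|^2+\|\boldsymbol\phi\|^2+\|\boldsymbol e\|^2\big).
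\end{aligned}$$

Since $2|\boldsymbol p^\top L\boldsymbol x|\le\|\boldsymbol p\|^2+\|\boldsymbol x\|_L^2$,

$$\tfrac14\|\boldsymbol p\|^2+5\|\boldsymbol\phi\|^2\le Q\le\|\boldsymbol p\|^2+40\mathcal D/\kappa .\tag{12}$$

We take $R$ to be any number with $R\ge1$ and $R^2\ge2W_{x^*}(0)$.

**Lemma 3.** *Under Assumption 1, $\dot W_u\le-\mathcal D$ for every $u\in X^*$. Consequently, $x_i(t),y_i(t)\in\mathcal B(R)$, and $W(t')+\int_t^{t'}\mathcal D\le W(t)$ for $t\le t'$.*

**Proof:** We have $\theta_i=0$ just before an event of agent $i$ and $e_i=0$ just after it. So $W_u$ is continuous and locally Lipschitz.

Let $V=\frac12(\|\boldsymbol x-\mathbf 1u\|^2+\|\boldsymbol y-\mathbf 1u\|^2+\|\boldsymbol p\|^2)$. From (11), Lemma 1, and $\boldsymbol h^\top(\boldsymbol x-\mathbf 1u)\ge\Delta$,

$$\begin{aligned}
\dot V&\le-\Delta-\|\boldsymbol x-\boldsymbol y\|^2-\kappa\|\boldsymbol x\|_L^2+\kappa\|\boldsymbol x\|_L\|\boldsymbol\eta\|-\gamma\|\boldsymbol p\|^2,\\
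\dot H&\le\big(\boldsymbol h+\boldsymbol x-\boldsymbol y+\kappa L(\boldsymbol x+\boldsymbol p)\big)^\top\boldsymbol v+\dot{\boldsymbol p}^\top L\boldsymbol x\\
&\le\kappa\big(-\|\boldsymbol v\|^2+\|\boldsymbol v\|\|\boldsymbol\eta\|+\|\boldsymbol x\|_L^2\big)+\gamma\|\boldsymbol p\|\|\boldsymbol x\|_L .
\end{aligned}$$

In $\dot V+\frac12\dot H$, the terms with $\gamma$ add up to at most $\frac\kappa{16}\|\boldsymbol x\|_L^2$. By Young's inequality,

$$(\|\boldsymbol x\|_L+\tfrac12\|\boldsymbol v\|)\|\boldsymbol\eta\|\le\tfrac14\|\boldsymbol x\|_L^2+\tfrac14\|\boldsymbol v\|^2+\tfrac54\|\boldsymbol\eta\|^2.$$

Also $\|\boldsymbol\eta\|^2\le3(\|\boldsymbol e\|^2+\|\boldsymbol\phi\|^2)$ and $\frac d{dt}\|\boldsymbol\phi\|^2\le\kappa(\|\boldsymbol e\|^2-\|\boldsymbol\phi\|^2)$. Therefore

$$\tfrac d{dt}\big(V+\tfrac12H+5\|\boldsymbol\phi\|^2\big)\le-\Delta-\|\boldsymbol x-\boldsymbol y\|^2-\kappa\big(\tfrac3{16}\|\boldsymbol x\|_L^2+\tfrac14\|\boldsymbol v\|^2+\|\boldsymbol\phi\|^2-9\|\boldsymbol e\|^2\big).\tag{13}$$

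Between events, $\dot{\boldsymbol e}^z=-\dot{\boldsymbol x}-\dot{\boldsymbol\phi}$ and $\dot{\boldsymbol e}^q=-\kappa L(\boldsymbol x+\boldsymbol\phi+\boldsymbol e^z)-\gamma\boldsymbol e^q$, so

$$\|\dot{\boldsymbol e}\|\le\kappa\big(\|\boldsymbol v\|+\|\boldsymbol x\|_L+3\|\boldsymbol\phi\|+3\|\boldsymbol e\|\big).\tag{14}$$

Next, $\dot\theta_i\|e_i\|^2\le-15\kappa\|e_i\|^2+\frac12\|x_i-y_i\|^2$. This follows from $\dot\theta_i=-15\kappa$ when $\theta_i>0$, and from (5) when $\theta_i=0$. As $\theta_i\le\frac14$, (14) and Young's inequality give

$$2\sum_i\theta_ie_i^\top\dot e_i\le\tfrac12\|\boldsymbol e\|\|\dot{\boldsymbol e}\|\le\kappa\big(\tfrac18\|\boldsymbol v\|^2+\tfrac1{16}\|\boldsymbol x\|_L^2+\tfrac9{16}\|\boldsymbol\phi\|^2+4\|\boldsymbol e\|^2\big).$$

Adding these two estimates to (13) proves $\dot W_u\le-\mathcal D$. The remaining claims follow because $Q\ge0$ and $\mathcal D$ does not depend on $u$. ∎

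**Lemma 4.** *Let Assumptions 1–3 hold. Let $r\ge0$ and $\delta>0$ satisfy $\kappa(r)^{-2}\le\delta^\alpha$, and put*

$$Y=\int_r^{r+1}\|\boldsymbol x-\boldsymbol y\|^2,\qquad\Omega=W(r)-W(r+1),\qquad\Gamma=\frac\Omega{\kappa(r)}+\delta^\alpha\Omega^{1-\alpha}+\delta .$$

*Then*

$$W(r+1)\le(118+18N/m)\,\Omega+C\Gamma,\tag{15}$$

$$W(r+1)\le C(Y+\Gamma).\tag{16}$$

**Proof:** All integrals are over $[r,r+1]$. By Lemma 3, $\int\mathcal D\le\Omega$ and $Y\le2\Omega$.

*Step 1: the dual error.* The vector $\boldsymbol p$ lies in the range of $L$, and the blocks of $L\boldsymbol p$ sum to zero. Hence

$$\rho_2(L)^2\|\boldsymbol p\|^2\le\|L\boldsymbol p\|^2\le N\sum_{i\ne i_0}\|(L\boldsymbol p)_i\|^2.\tag{17}$$

Solving the first line of (11) for $L\boldsymbol p$ and using (8), we get $\|\boldsymbol p\|^2\le C(\kappa^{-2}\Delta^{1-\alpha}+\mathcal D/\kappa)$. Jensen's inequality and (12) then give

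$$\int\|\boldsymbol p\|^2\le C\Gamma,\qquad\int Q\le C\Gamma .\tag{18}$$

*Step 2: the variation of $W_u$.* Choose $u\in X^*$ to minimize $d=\|\boldsymbol y(r)-\mathbf 1u\|$. Since $\dot{\boldsymbol y}=\boldsymbol x-\boldsymbol y$, we have $\|\boldsymbol y-\boldsymbol y(r)\|\le\sqrt Y$ on the window and $\int\|\boldsymbol x-\boldsymbol y(r)\|^2\le4Y$. Expanding the two squares in $W_u$ around $\boldsymbol y(r)$ yields

$$\int|W_u-d^2|\le3d\sqrt Y+\tfrac52Y+C\Gamma .$$

Because $W_u$ is nonincreasing,

$$W(r+1)\le\int W_u\le2d^2+5Y+C\Gamma .\tag{19}$$

Let $\omega(t)=6(t-r)(r+1-t)$. It has integral one, vanishes at both endpoints, and satisfies $0\le\omega\le\frac32$ and $|\dot\omega|\le6$. Put $Z=\int\omega\Delta$. Integration by parts gives $Z\le-\int\omega\dot W_u=\int\dot\omega\,(W_u-d^2)$. Thus

$$Z\le\tfrac32\Omega,\qquad Z\le18d\sqrt Y+15Y+C\Gamma .\tag{20}$$

*Step 3: the averaged state.* Let $\boldsymbol w=\int\omega\boldsymbol x\in\mathcal B(R)^N$. Then $\Delta(\boldsymbol w)\le Z$ and $\|\boldsymbol w-\boldsymbol y(r)\|\le3\sqrt Y$. By (11), $\frac d{dt}(\kappa\boldsymbol p)=\kappa^2L\boldsymbol x$, so another integration by parts gives

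$$L\boldsymbol w=-\int(\dot\omega-2\gamma\omega)\,\boldsymbol p/\kappa .$$

With (18), this shows that $\|\boldsymbol w-\mathbf 1w_{i_0}\|^2\le C\Gamma/\kappa(r)^2$. The right side is at most $C\Gamma$. It is also at most $C\delta^\alpha\Gamma\le C\Gamma^{1+\alpha}$, whence $\|\boldsymbol w-\mathbf 1w_{i_0}\|^{1+\nu}\le C\Gamma$.

Now (9) gives $m\operatorname{dist}(w_{i_0},X^*)^2\le2Z+C\Gamma$. Since $d\le3\sqrt Y+C\sqrt\Gamma+\sqrt N\operatorname{dist}(w_{i_0},X^*)$, we obtain

$$d^2\le27Y+6NZ/m+C\Gamma .\tag{21}$$

Inequalities (19) and (21), the first bound in (20), and $Y\le2\Omega$ prove (15). Inserting the second bound of (20) into (21) and applying Young's inequality gives $d^2\le C(Y+\Gamma)$. With (19), this proves (16). ∎

### B. Proof of Theorem 1

Parts (i) and (ii) use only $s(0)=0$ and $0\le\dot s\le1$.

(i) Between events, $q_i$ is obtained by integration, and $(x_i,y_i)$ follows the subgradient flow of $f_i(x_i)+\frac12\|x_i-y_i\|^2$ with a continuous input. Lemma 1 determines this pair uniquely, and $\xi_i$ then follows by integration.

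If $\tau=t_{k+1}^i-t_k^i$, then (5) and $\dot\kappa\le\kappa$ give $\frac1{60}\le\kappa(t_k^i)(e^\tau-1)$. Since $\ln(1+1/a)\ge1/(a+1)$ for $a>0$, we get $\tau\ge1/(61\kappa(t_k^i))$. As $\kappa(t)\le e^t$, events do not accumulate and the solution is global. Moreover, each agent broadcasts its state at most $1+60\int_0^T\kappa$ times in $[0,T]$.

(ii) By Lemma 3, $\boldsymbol x$ and $\boldsymbol y$ are bounded and $\mathcal D$ is integrable. We have $|\frac d{dt}\|\boldsymbol x\|_L^2|\le2\kappa\|\boldsymbol x\|_L\|\boldsymbol v\|\le8\mathcal D$. So $\|\boldsymbol x\|_L^2$ has a limit, which is zero by integrability.

Let $\bar x$ and $\bar y$ be the averages of the $x_i$ and of the $y_i$. The Laplacian terms cancel in $\dot{\bar x}$, so $\bar x$ and $\bar y$ are Lipschitz in $t$. Also, $\Delta(\boldsymbol x)$ differs from $f(\bar x)-\min f$ by a continuous function that tends to zero. Thus $\Delta(\boldsymbol x)$ and $\|\bar x-\bar y\|^2$ are uniformly continuous and integrable, and both tend to zero by Barbalat's lemma. Hence every cluster point of $\bar x$ lies in $X^*$.

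We finish with Opial's argument. If $u$ and $u'$ are cluster points, then

$$W_u-W_{u'}=N(\bar x+\bar y)^\top(u'-u)+\text{const}$$

has a limit, because $W_u$ and $W_{u'}$ are nonincreasing and nonnegative. Evaluating it along the two subsequences gives $u^\top(u'-u)=u'^\top(u'-u)$, so $u=u'$. Hence all $x_i(t)$ tend to one point $x^\infty\in X^*$.

(iii) Let $u$ attain $W(t)$. By Lemma 3, $\|\boldsymbol x(t')-\mathbf 1u\|^2\le2W(t)$ for all $t'\ge t$. Letting $t'\to\infty$ gives

$$\|\boldsymbol x(t)-\mathbf 1x^\infty\|^2\le8W(t).\tag{22}$$

If $\nu=1$, then $\alpha=0$, $\kappa=1$, and every $\delta>0$ is allowed in Lemma 4. Letting $\delta\downarrow0$ in (15) gives $W(r+1)\le C(W(r)-W(r+1))$, so $W$ decays geometrically.

If $\nu<1$, then $\alpha>0$. For any $\sigma>0$, Young's inequality bounds $\delta^\alpha\Omega^{1-\alpha}$ by $\sigma\Omega+C_\sigma\delta$. Consequently,

$$\Gamma\le2\sigma\Omega+(1+C_\sigma)\delta\qquad\text{whenever }\kappa(r)\ge1/\sigma .\tag{23}$$

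Take $\delta=e^{-2br}$, and choose $\sigma$ so small that the term $C\Gamma$ in (15) is at most $\Omega+C\delta$. With $A=119+18N/m$, we obtain for all $r$ with $e^{\alpha br}\ge1/\sigma$

$$W(r+1)\le\frac A{A+1}W(r)+Ce^{-2br}.$$

Here $A/(A+1)\le e^{-1/(A+1)}$ and $1/(A+1)>2b^*$. Iterating, and using that $W$ is nonincreasing, gives $W(t)\le Ce^{-2\min\{b,b^*\}t}$. Now apply (22).

(iv) By (iii), accuracy $\epsilon$ holds from the time $T=\beta^{-1}\ln(C/\epsilon)$ on. If $\nu=1$, then $\int_0^T\kappa=T$. If $\nu<1$ and $b\le b^*$, then $\beta=b$ and $\int_0^T\kappa\le C\epsilon^{-\alpha}$. The bound on $\mathcal M$ follows from part (i).

In both cases $W\le C\kappa^{-2}$, and we show that this implies boundedness of $\dot{\boldsymbol x}$. By (12), each of $\|L\boldsymbol x\|$, $\|\boldsymbol p\|$, $\|\boldsymbol\phi\|$, and $\|\boldsymbol x-\boldsymbol y\|$ is at most $C/\kappa$. When $\theta_i=0$, the same holds for $\|e_i\|$ by (5). When $\theta_i>0$, the Cauchy–Schwarz inequality and (14) give

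$$\|e_i(t)\|^2\le\frac1{60}\int_{t_k^i}^t\frac{\|\dot{\boldsymbol e}\|^2}\kappa\le C\int_{t_k^i}^t\mathcal D\le CW(t_k^i)\le\frac C{\kappa(t)^2},$$

because $\kappa(t)\le e^{1/60}\kappa(t_k^i)$. Finally, $\boldsymbol h$ is bounded on $\mathcal B(R)^N$, so (11) shows that $\dot{\boldsymbol x}$ is bounded. ∎

### C. Proof of Theorem 2

The clock satisfies $0\le\dot s\le1$, so parts (i) and (ii) of Appendix B apply, as do (22) and (23). For integers $r\ge0$ let $\delta_r=e^{-2s(r)}$. Then $\kappa(r)^{-2}=\delta_r^\alpha$. Call the window $[r,r+1]$ *quiet* if no agent satisfies (6). We have $\delta_{r+2}=e^{-2}\delta_{r+1}$ after a quiet window, and $\delta_{r+2}=\delta_{r+1}$ otherwise.

A quiet window has $Y\le N\delta_r$. By (16) and (23), there are constants $\kappa_1\ge1$ and $C_1$ such that

$$W(r+1)\le\tfrac1{20}W(r)+C_1\delta_r\tag{24}$$

for every quiet window with $\kappa(r)\ge\kappa_1$. Put $B=e^4\max\{2C_1,R^2\kappa_1^{2/\alpha}\}$. We claim that

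$$W(r)\le B\delta_{r+1}\qquad\text{for all integers }r\ge0.\tag{25}$$

This holds for $r=0$, since $\delta_1=1$. Assume it for $r$, and note that $\delta_r\le e^4\delta_{r+2}$. There are three cases.

- If the window is not quiet, then $W(r+1)\le W(r)\le B\delta_{r+1}=B\delta_{r+2}$.
- If $\kappa(r)<\kappa_1$, then $\delta_r>\kappa_1^{-2/\alpha}$, so $W(r+1)\le R^2\le B\delta_{r+2}$.
- Otherwise, (24) gives $W(r+1)\le(e^2B/20+e^4C_1)\delta_{r+2}\le B\delta_{r+2}$.

This proves (25), and hence $W(t)\le Be^{-2s(t)}$ for all $t$.

It remains to show that the clock does not rest for long. Suppose that $l$ consecutive windows, beginning with $[r,r+1]$, are not quiet. Then $s$ is constant on $[r+1,r+l+1]$, so each of these windows has $\Omega\ge Y/2>\delta_{r+1}/2$. By (25), $l\le2B$. Therefore $s$ advances from any integer $j$ to $j+1$ within $2B+2$ time units, and $s(t)\ge t/(2B+2)-1$. With (22), this proves exponential convergence. Since $W\le B\kappa^{-2}$, part (iv) of Appendix B shows that $\dot{\boldsymbol x}$ is bounded.

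Let $T_j$ be the first time at which $s=j$. Then

$$T_j\le\int_0^{T_j}\kappa\le(2B+2)\sum_{l=1}^je^{\alpha l}\le Ce^{\alpha j}.$$

Each agent sends at most one veto per unit time, so at most $Ce^{\alpha j}$ messages are sent up to $T_j$. By (22), accuracy $\epsilon$ holds from $T_j$ on when $j=\lceil\ln(\sqrt{8B}/\epsilon)\rceil$. Hence $\mathcal M(\epsilon)\le C\epsilon^{-\alpha}$. ∎

### D. Proof of Proposition 1

Here the weights need not be normalized, and $C$ may depend on all the data. Let $\boldsymbol e^x=\hat{\boldsymbol x}-\boldsymbol x$, $\boldsymbol\eta=\boldsymbol e^x+\hat{\boldsymbol q}-\boldsymbol q$, and $\boldsymbol p=K\boldsymbol q-\bar{\boldsymbol q}$. Every threshold is at most $\varepsilon(t)=\bar ae^{-\bar bt}$, where $\bar a=\max_i\{a_i,c_i\}$ and $\bar b=\min_i\{b_i,d_i\}$. Algorithm (2) becomes

$$\dot{\boldsymbol x}=-\boldsymbol h-L(\boldsymbol x+\boldsymbol p+\boldsymbol\eta),\qquad\dot{\boldsymbol p}=L(\boldsymbol x+\boldsymbol e^x),\qquad\boldsymbol h\in\partial\Delta(\boldsymbol x).$$

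For $V_u=\frac12\|\boldsymbol x-\mathbf 1u\|^2+\frac12\|\boldsymbol p\|^2$ with $u\in X^*$,

$$\dot V_u\le-\Delta-\|\boldsymbol x\|_L^2-(\boldsymbol x-\mathbf 1u)^\top L\boldsymbol\eta+\boldsymbol p^\top L\boldsymbol e^x.\tag{26}$$

Since $\varepsilon$ is integrable, (26) bounds $\sqrt{V_{x^*}}$ in terms of $V_{x^*}(0)$, $L$, $\bar a$, and $\bar b$ only. Hence $\dot{\boldsymbol x}$ and $\dot{\boldsymbol q}$ are bounded. The thresholds are bounded away from zero on bounded intervals, so Assumption 1 alone excludes Zeno behavior.

(i) Let $H=\Delta+\boldsymbol p^\top L\boldsymbol x+\frac12\|\boldsymbol x\|_L^2$ and $E_u=V_u+H/(2\rho(L))$. Young's inequality gives $E_u\ge\frac12\|\boldsymbol x-\mathbf 1u\|^2$. We have

$$\dot H=-\|\dot{\boldsymbol x}\|^2-\dot{\boldsymbol x}^\top L\boldsymbol\eta+\|L\boldsymbol x\|^2+\boldsymbol x^\top L^2\boldsymbol e^x.$$

The errors multiply bounded quantities that do not depend on $u$, because $L\mathbf 1u=0$. Thus

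$$\dot E_u\le-\mathcal D_0+C\varepsilon,\qquad\mathcal D_0=\Delta+\tfrac12\|\boldsymbol x\|_L^2+\|\dot{\boldsymbol x}\|^2/(2\rho(L)).$$

Apply Lemma 2 with $\nu=1$ on a ball that contains the trajectory. By (8) and (17), $\|\boldsymbol p\|^2\le C(\mathcal D_0+\varepsilon)$. By (9), $\operatorname{dist}(x_{i_0},X^*)^2\le C\mathcal D_0$. So the locally Lipschitz function $E=\min_{u\in X^*}E_u$ satisfies $E\le C(\mathcal D_0+\varepsilon)$. It follows that $\dot E\le-E/C+C\varepsilon$, and $E$ decays exponentially.

If $u$ attains $E(t)$, then $\|\boldsymbol x(t')-\mathbf 1u\|^2\le2E(t)+C\varepsilon(t)$ for all $t'\ge t$. Hence $\boldsymbol x$ converges exponentially to $\mathbf 1x^\infty$ for some $x^\infty\in X^*$.

(ii) Take $f_1(x)=f_2(x)=\frac12x^2+\frac{2\mu}3|x|^{3/2}$, whose minimizer is zero. Choose $P_0$ so large that $\varepsilon(t)<P_0/(2(1+t)^2)$ for all $t\ge0$, and put $c=1/(2P_0)$. Start from $\boldsymbol x(0)=0$ and $q_1(0)=-q_2(0)=P_0$.

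Let $P=(q_1-q_2)/2$ and $\chi=\max_i|x_i|$. By (26), $|P|\le\bar P$ for a constant $\bar P$ that does not depend on $\mu$. Fix $\mu$ with $\mu\sqrt c>3+4c^2\bar P^2$.

Suppose that $\max\{\chi,\varepsilon\}$ reaches $cP^2$, for the first time at $T$. On $[0,T]$ we have $|\dot P|\le\chi+\varepsilon\le2cP^2$, and therefore

$$P(t)\ge P_0/(1+t).\tag{27}$$

This gives $\varepsilon<cP^2$ and $\varepsilon<P$ on $[0,T]$. So $|x_i|=\chi=cP^2$ at time $T$ for some $i$. At that time the proportional term with exact states does not increase $|x_i|$, the integral term contributes at most $P$, and the sampling errors contribute at most $2\varepsilon$. The left derivative of $|x_i|-cP^2$ is thus at most

$$-\mu\sqrt c\,P+3P+4c^2P^3<0.$$

This is impossible at a first crossing. Hence (27) holds for all $t$.

If $\boldsymbol x$ tended to zero exponentially, so would $\dot P$, and $P$ would converge exponentially to some $P_\infty$. Then $\dot x_1\to-P_\infty$, which forces $P_\infty=0$ and contradicts (27). ∎

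### E. Proof of Theorem 3

*The constants.* The function $f-\|\cdot\|^2$ is convex, so Assumption 2 holds with $m=1$. Also $\|x^*\|^2\le f(x^*)\le f(0)\le1$.

Each $\Lambda_i$ is the norm of an affine map whose linear part has norm at most $\sqrt2$ and whose offset has norm at most one. The subgradients of $\|\cdot\|^{1+\nu}$ are $\nu$-Hölder with an absolute constant. Therefore $\|\boldsymbol g^*\|$, $R$, and $M$ are bounded independently of $n$ and $w_0$.

*The progress per message.* Let $O_l$ reverse the signs of the coordinates $l+1,\dots,n$, and let $S_l$ be the subspace that it fixes. The map $O_l$ alters only the term $(w_{l+1}-w_l)^2$ in (7). So, for $l<n$, each $f_i$ is invariant under $O_l$ or under $O_{l+1}$.

Suppose that all vectors sent so far lie in $S_l$. Then the reflection that preserves $f_i$ leaves all the information of agent $i$ unchanged. It must therefore fix the estimate and the next message of this agent, which consequently lie in $S_{l+1}$. By induction, all estimates lie in $S_{l+1}$ as long as at most $l$ messages have been sent.

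*The case $\nu<1$.* Take $n=\lfloor(3\epsilon)^{-\alpha}/3\rfloor$ and $w_0=3\epsilon/\sqrt n$. Comparison with the point $(w_0,\dots,w_0)$ gives $f(x^*)\le9\epsilon^2$, so $\Lambda_i(x^*)\le(3\epsilon)^{1+\alpha}$. By the Cauchy–Schwarz inequality, every coordinate of $x^*$ satisfies

$$|x_l^*-w_0|\le\sqrt{2n}\,(3\epsilon)^{1+\alpha}=\sqrt2\,n(3\epsilon)^\alpha w_0<w_0/2 .$$

Thus $\operatorname{dist}(x^*,S_l)\ge\sqrt{n/2}\,w_0/2>\epsilon$ for $l\le n/2$. More than $n/2-1$ messages are needed.

*The case $\nu=1$.* Take $w_0=1$ and $n=\lceil\log_3(1/\epsilon)\rceil-1$. With $x_0^*=1$, stationarity reads $x_{n-1}^*=2x_n^*$ and $x_{l-1}^*=3x_l^*-x_{l+1}^*$ for $1\le l<n$. All coordinates are therefore positive multiples of $x_n^*$, which forces $x_n^*>0$. Backward induction gives $x_l^*\le x_{l-1}^*\le3x_l^*$. Hence $\operatorname{dist}(x^*,S_{n-1})=x_n^*\ge3^{-n}>\epsilon$, and at least $n-1$ messages are needed. ∎
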